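\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}
\usepackage[title]{appendix}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\one}{\mathbf 1}

\title{Self-normalized stable combination tests\\ under unknown Gaussian correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable combination tests can over-reject or lose power when the individual tests are strongly dependent. We apply them instead to the $\ell$ smallest of $n$ two-sided Gaussian p-values, each divided by the next smallest one. For these ratios, independence is asymptotically least favorable for every symmetric monotone combination rule, provided that the variance inflation factors are bounded and $\ell=o(\sqrt{\log n})$. The correlations need not be known, ordered, positive or decaying. After a vanishing random perturbation of the scores, the size guarantee holds uniformly over all correlation matrices. Under independence, the unperturbed test with $\ell\to\infty$, $\beta=1$ and $\alpha\in(1,2)$ is asymptotically locally most powerful at the point of the sparse detection boundary with $n^{(1-1/\alpha)^2+o(1)}$ signals. Under exchangeable correlation and sufficiently sparse signals, it attains the optimal detection boundary, which no monotone test of the original p-values that is valid under independence can do.

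\noindent\textit{key words and phrases}: Additive combination test; Gaussian extremes; self-normalization; sparse detection; stable distribution.
\end{abstract}

\section{Introduction}

A combination test is most useful when it can be calibrated without knowing how the individual tests depend on each other. The Cauchy combination test (CCT) of \citet{LX} was designed for this purpose. \citet{LR} embedded it in the family of stable combination tests (SCTs), indexed by a stability parameter $\alpha$ and a skewness parameter $\beta$, and justified the family under mixing and anti-clustering conditions. Their simulations expose a dilemma. Under weak dependence, $\alpha\approx1.5$ and $\beta=1$ give the best power. Under strong dependence this choice over-rejects, while small values of $\alpha$ are conservative. Choosing the test therefore requires the knowledge of dependence that the method was meant to avoid.

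Later work has made these limits more precise. \citet{Rho} explained the over- and under-rejection through perfectly dependent p-values. \citet{Ota} showed that a common Gaussian factor can distort the CCT at a fixed level. \citet{GJW} found that, for a fixed number of asymptotically independent tests and a vanishing level, heavy-tailed combinations are equivalent to the Bonferroni test. \citet{Wilson} proposed $\alpha=1/2$ and $\beta=1$ as a compromise. Guarantees under arbitrary Gaussian correlation are available for particular rules. The minimum p-value is covered by \citet{Sidak}. The Simes test is valid at small levels in each fixed dimension \citep{Zhang}, and up to a factor $e$ in all dimensions \citep{Wei}.

This paper keeps the combination rule and changes its input. We retain the $\ell$ smallest p-values and divide each by the $(\ell+1)$th smallest. Under independence these ratios are the order statistics of $\ell$ uniform variables, so any rule can be applied with its usual critical value. Our main result, Theorem \ref{thm:size}, concerns two-sided Gaussian p-values with a nonsingular correlation matrix whose largest variance inflation factor is $\omega$. For $n\ge2\ell$, the size of \emph{every} symmetric monotone rule applied to the ratios exceeds its nominal level by at most
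\[
C\,\ell\sqrt{\frac{\omega(\omega-1)}{\log(n/\ell)}},
\]
where $C$ is an absolute constant. This covers the SCTs with $\alpha>1$, the CCT, and the rules of Fisher, Stouffer and Simes at once. Adding a little independent noise to the scores bounds $\omega$, and gives a randomized test that is asymptotically valid uniformly over all correlation matrices. In contrast with the classical limit theory of Gaussian extremes \citep{Berman,MY}, neither stationarity nor any decay of the correlations is assumed.

We then study the power of the unperturbed test when $\ell\to\infty$ slowly. Under independence and for $\beta=1$, self-normalization costs nothing asymptotically. Moreover, each $\alpha\in(1,2)$ is asymptotically locally most powerful at one sparsity level on the detection boundary, which gives a rule for choosing $(\alpha,\beta)$. If $\omega\le\bar\omega$ and there are at most $n^\gamma$ signals with $\gamma<\bar\omega^{-2}$, the test detects what the minimum p-value calibrated with the true correlation matrix detects, up to an arbitrarily small increase of the signals. In the exchangeable model, for sufficiently sparse signals, it improves on the detection boundary of every ordinary SCT.

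Section \ref{sec:test} defines the test and gives its size and power. Section \ref{sec:exch} treats the exchangeable model, and Section \ref{sec:conc} concludes. Proofs are in the Appendix.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $p(x)=2[1-\Phi(|x|)]$, $h(x)=\phi(x)/[1-\Phi(x)]$, and $x_+=\max(x,0)$. The variables $U_1,U_2,\ldots$ are independent and uniform on $(0,1)$. The standardized stable law $\bm S(\alpha,\beta)$ is taken in the S1 parametrization of \citet{Nolan}. Its upper $v$-quantile is $Q(v)$, and $t_s=Q(s)$ is the critical value at a fixed level $s\in(0,1)$. As in \citet{LR}, $0<\alpha<2$ and $-1<\beta\le1$, with $\beta=0$ when $\alpha=1$. Limits are taken as $n\to\infty$.

\section{Self-Normalized Stable Combination Test}\label{sec:test}

\begin{assumption}\label{as:gauss}
The scores are $\bm X=\bm\mu+\bm Z$, where $\bm Z\sim N_n(\bm0,\bm\Sigma)$ and $\bm\Sigma=(\sigma_{ij})$ is a nonsingular correlation matrix. The p-values are $p_i=p(X_i)$.
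\end{assumption}

The global null hypothesis is $\bm{H_0}:\bm\mu=\bm0$. Dependence enters our bounds only through the largest variance inflation factor,
\[
\omega=\max_j(\bm\Sigma^{-1})_{jj}=\max_j\frac1{\operatorname{Var}(X_j\mid X_i,\ i\ne j)}.
\]
We have $1\le\omega\le1/\lambda_{\min}(\bm\Sigma)$, and $\omega=1$ under independence. A bound on $\omega$ says that no score is nearly determined by the others. It permits common factors and long memory.

Let $p_{(1)}\le\cdots\le p_{(n)}$ be the ordered p-values. For $1\le\ell\le n/2$, put
\[
q_i=\frac{p_{(i)}}{p_{(\ell+1)}},\qquad i=1,\ldots,\ell.
\]
The \emph{self-normalized SCT} rejects $\bm{H_0}$ if $T_\ell(\bm q)>t_s$, where
\begin{equation}\label{eq:T}
T_\ell(\bm q)=\ell^{-1/\alpha}\sum_{i=1}^{\ell}Q(q_i).
\end{equation}
In this notation the equally weighted statistic of \citet{LR} is $T_n(\bm p)$. Under $\bm{H_0}$ with $\bm\Sigma=\bm I$, both statistics have exactly the law $\bm S(\alpha,\beta)$.

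\begin{remark}
Dividing by an order statistic is familiar from tail estimation \citep{Hill}. \citet{EPG} rescale the p-values below a fixed threshold. They prove validity of general procedures under independence, and give conditions for the Bonferroni procedure under dependence. \citet{Sood} discusses $p_{(1)}/p_{(2)}$ for independent tests. The related spacing test of \citet{TLT} allows correlation, but requires it to be known.
\end{remark}

\subsection{Size}

A \emph{monotone rule} is a symmetric Borel function $\psi:(0,1)^\ell\to[0,1]$ that is nonincreasing in each argument. Its value is the probability of rejection, and its nominal level is $E\psi(U_1,\ldots,U_\ell)$. An example is $\psi=\one\{T_\ell>t_s\}$, with nominal level $s$.

The theorem allows an exponent $\theta\le1$, with $\bm q^\theta=(q_1^\theta,\ldots,q_\ell^\theta)$. The test (\ref{eq:T}) corresponds to $\theta=1$.

\begin{theorem}\label{thm:size}
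There is an absolute constant $C$ with the following property. Suppose that Assumption \ref{as:gauss} and $\bm{H_0}$ hold, $n\ge2\ell$, and $0<\theta\le1$. Then every monotone rule $\psi$ of nominal level $s$ satisfies
\[
E\psi(\bm q^\theta)\le s+\frac{C\ell}{\theta}\sqrt{\frac{\omega(\omega-1)}{\log(n/\ell)}}\;
\Big(\frac{\ell}{n}\Big)^{(1-\theta)^2/(2\omega^2)}.
\]
In particular, every self-normalized SCT has size at most $s+o(1)$ if $\ell\omega=o(\sqrt{\log n})$.
\end{theorem}

If $\theta<1$ is fixed and $\omega$ is bounded, the error is polynomially small and $\ell$ may be a small power of $n$. The price is that the test becomes conservative under independence.

The reason for the theorem is as follows. Given the other scores, the log density of $X_j$ decreases at rate $(\bm\Sigma^{-1}\bm X)_j$, compared with $X_j$ under independence. Conditionally on $X_j>0$ being the largest score in absolute value, the first rate is on average at least the second, and it fluctuates by at most $\sqrt{\omega-1}$. Since the largest scores diverge, these fluctuations are relatively small. Dependence can then only pull the largest scores closer together, which moves the ratios $q_i$ towards one.

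The restriction on $\omega$ can be removed by randomization. Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent standard normal variables, independent of the data. For $0<\eta<1$, form ratios $\tilde{\bm q}$ from
\[
\tilde p_i=p\big(\sqrt{1-\eta^2}\,|X_i|+\eta\varepsilon_i\big).
\]
This requires only the original p-values.

\begin{corollary}\label{cor:all}
Let $\bm X\sim N_n(\bm0,\bm\Sigma)$, where $\bm\Sigma$ is any correlation matrix, possibly singular. For $n\ge2\ell$, every monotone rule of nominal level $s$ satisfies
\[
E\psi(\tilde{\bm q})\le s+\frac{C\ell}{\eta^2\sqrt{\log(n/\ell)}},
\]
and $E\psi(\tilde{\bm q})=s$ if $\bm\Sigma=\bm I$.
\end{corollary}

Indeed, by symmetry of the noise, $\tilde{\bm p}$ is distributed as the vector of two-sided p-values for the correlation matrix $(1-\eta^2)\bm\Sigma+\eta^2\bm I$, for which $\omega\le\eta^{-2}$. Letting $\ell\to\infty$ and $\eta\to0$ slowly gives asymptotic validity uniformly over all correlation matrices.

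Under a mild additional condition, the unperturbed test is asymptotically exact.

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{as:gauss} and $\bm{H_0}$ hold, $\omega$ is bounded, and $\ell$ is fixed. If $\max_i|X_i|/\sqrt{2\log n}\to1$ in probability, then $\bm q$ converges in total variation to the order statistics of $U_1,\ldots,U_\ell$. Hence the size of every self-normalized SCT converges to $s$.
\end{theorem}

\begin{remark}\label{rem:decay}
Suppose that $|\sigma_{ij}|\le r_{|i-j|}$ for a fixed sequence $r_d\downarrow0$, however slow the convergence. Any $k$ indices contain at least $k/d$ indices whose mutual correlations are at most $r_d$ in absolute value. Slepian's inequality and a union bound then show that the maximum of any $k\to\infty$ of the $Z_i$, with any prescribed signs, is $(1+o_p(1))\sqrt{2\log k}$. So the condition on the maximum in Theorem \ref{thm:exact} holds.
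\end{remark}

\begin{remark}
All simulation models of \citet{LR} have bounded $\omega$. For $\sigma_{ij}=\rho^{|i-j|}$ we have $\omega\le(1+\rho^2)/(1-\rho^2)$, and for exchangeable correlation $\omega\le1/(1-\rho)$. For off-diagonal entries $c_{|i-j|}$, with $c_d=1/(0.7+d^\rho)$ and $0<\rho\le1$, set $c_0=2c_1-c_2<0.81$. The sequence $(c_d)_{d\ge0}$ is convex and decreases to zero, so it is positive semidefinite by P\'olya's criterion. Thus $\lambda_{\min}(\bm\Sigma)>0.19$ and $\omega<6$.
\end{remark}

\begin{remark}
Without randomization, some restriction on $\bm\Sigma$ is necessary. If the scores form independent pairs of identical values and $\ell=2$, then $q_1=q_2$ is uniform and $T_2(\bm q)=2^{1-1/\alpha}Q(q_1)$. For $\alpha>1$ and $t_s>0$, the size exceeds $s$ by an amount that does not depend on $n$. By continuity, nearly identical pairs behave in the same way. The case $\ell=1$ is different, as the next result shows.
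\end{remark}

\begin{proposition}\label{prop:one}
If $n\ge2$ and $\bm X\sim N_n(\bm0,\bm\Sigma)$ for any correlation matrix, then $\Pr(p_{(1)}/p_{(2)}\le s)\le s$ for every $s\in(0,1)$, with equality if $\bm\Sigma=\bm I$.
\end{proposition}

\subsection{Power}

From now on we consider the unperturbed test (\ref{eq:T}). We first show that, for $\beta=1$, nothing is lost asymptotically under independence, and we identify the alternatives for which each $\alpha>1$ is optimal.

Fix $1<\alpha<2$ and put $\mu_0=\alpha^{-1}\sqrt{2\log n}$. Define $L$ on $(0,1]$ by $L(p(x))=e^{-\mu_0^2/2}\cosh(\mu_0x)$. For $\lambda>0$, let $P_\lambda$ make the $X_i$ independent with law
\begin{equation}\label{eq:mix}
(1-\epsilon_n)N(0,1)+\tfrac12\epsilon_nN(\mu_0,1)+\tfrac12\epsilon_nN(-\mu_0,1),\qquad\epsilon_n=\lambda/L(1/n).
\end{equation}
The expected number of signals is $n^{\gamma+o(1)}$ with $\gamma=(1-1/\alpha)^2$, and $\mu_0=\sqrt{2r\log n}$ with $r=(1-\sqrt\gamma)^2$. As $\alpha$ ranges over $(1,2)$, the point $(\gamma,r)$ traces the curved part, $0<\gamma<1/4$, of the detection boundary of \citet{Ingster} and \citet{DJ}. That likelihood ratios have non-Gaussian infinitely divisible limits in this regime is due to \citet{Ingster}.

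\begin{theorem}\label{thm:indep}
Let $\beta=1$, $\alpha\ne1$ and $\ell\to\infty$.
\begin{enumerate}
\item[(i)] Under $N_n(\bm0,\bm I)$, $T_\ell(\bm q)-T_n(\bm p)\to0$ in probability. Hence the powers of the two tests differ by $o(1)$ against every contiguous alternative.
\item[(ii)] Let $1<\alpha<2$. There are constants $K,K'>0$, depending only on $\alpha$ and $s$, such that the following holds for all sufficiently small $\lambda>0$. Every sequence of tests $\varphi_n(\bm X)$ of level $s$ under $N_n(\bm0,\bm I)$ satisfies
\[
\limsup_nE_\lambda\varphi_n\le s+K\lambda+K'\lambda^\alpha,
\]
whereas
\[
\liminf_nP_\lambda(T_\ell(\bm q)>t_s)\ge s+K\lambda-K'\lambda^\alpha.
\]
The lower bound also holds for $T_n(\bm p)$.
\end{enumerate}
\end{theorem}

Since $\lambda^\alpha=o(\lambda)$ as $\lambda\to0$, part (ii) says that $\alpha=1/(1-\sqrt\gamma)$ and $\beta=1$ give an asymptotically locally most powerful test. The choice $\alpha=1.5$, $\beta=1$, which \citet{LR} reached by simulation, corresponds to $\gamma=1/9$.

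We next allow dependence. Let $S=\{i:\mu_i\ne0\}$ and $k=|S|$, with $1\le k<n$, and put
\[
M_0=\max_{i\notin S}|X_i|,\qquad M_1=\max_{i\in S}|X_i|.
\]

\begin{assumption}\label{as:vif}
There is a constant $\bar\omega$ with $\omega\le\bar\omega$ for all $n$. Also $\ell\to\infty$ and $\ell=o(\sqrt{\log n})$.
\end{assumption}

\begin{theorem}\label{thm:power}
Under Assumptions \ref{as:gauss} and \ref{as:vif}, the following hold for every self-normalized SCT.
\begin{enumerate}
\item[(i)] For every sequence of mean vectors and all fixed $c,\epsilon>0$,
\[
\Pr\Big(T_\ell(\bm q)\le t_s,\ \ M_1\ge c+\max\big\{M_0,(1+\epsilon)\sqrt{2\bar\omega\log k}\big\}\Big)\to0.
\]
\item[(ii)] Let $k=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and let $|\mu_i|=\sqrt{2r\log n}$ for $i\in S$. Suppose that $\max_{i\in S}\sign(\mu_i)Z_i/\sqrt{2\log k}\to1$ in probability, as it does in Remark \ref{rem:decay}. If $\sqrt r+\sqrt\gamma>1$, the power converges to one.
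\end{enumerate}
\end{theorem}

The signal condition in (ii) is the same for all $\alpha$; that of \citet{LR} is $\sqrt r+\sqrt\gamma>\max\{\sqrt\alpha,1\}$. Part (i) compares the signals with the largest null score actually observed. Under strong dependence this can be far below $\sqrt{2\log n}$.

A natural benchmark is the minimum p-value test calibrated with the true $\bm\Sigma$, which resampling methods approximate from the raw data \citep{MMB}. Let $z_{n,a}$ be the upper $a$-quantile of $\max_i|Z_i|$.

\begin{corollary}\label{cor:oracle}
Let Assumptions \ref{as:gauss} and \ref{as:vif} hold, and let $k\le n^\gamma$ with $0<\gamma<\bar\omega^{-2}$. Suppose that $\Pr(\max_i|\mu_i+Z_i|>z_{n,a})\to1$ for every $a\in(0,1)$. Then, for every fixed $c>0$, each self-normalized SCT has power converging to one against the means $\mu_i+c\sign(\mu_i)$.
\end{corollary}

\section{The Exchangeable Model}\label{sec:exch}

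Exchangeable correlation appears in the simulations of \citet{LR}, but lies outside their theory. Let $\sigma_{ij}=\rho\in(0,1)$ for $i\ne j$. Independently of each other and of $\bm Z$, let each $\mu_i$ equal $\sqrt{2r\log n}$ with probability $n^{\gamma-1}$ and zero otherwise. Power is averaged over $\bm\mu$.

\begin{theorem}\label{thm:exch}
In this model, let $0<\gamma<(1-\rho)^2$ and $r>0$.
\begin{enumerate}
\item[(i)] If $r>(1-\rho)(1-\sqrt\gamma)^2$, then every self-normalized SCT with $\ell\to\infty$ and $\ell=o(\sqrt{\log n})$ has size at most $s+o(1)$ and power converging to one.
\item[(ii)] If $r<(1-\rho)(1-\sqrt\gamma)^2$ and $\gamma\le1/4$, then every test of level $s$ has power at most $s+o(1)$, even if $\rho$ is known.
\item[(iii)] If $r<\big(1-\sqrt{\gamma(1-\rho)}\big)^2$, then every sequence of tests that are nonincreasing in each of $p_1,\ldots,p_n$ and have level $s$ under independence has power with limit superior less than one.
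\end{enumerate}
\end{theorem}

Part (iii) applies to all ordinary SCTs, including the CCT, and to the Bonferroni and Simes tests. Its threshold is always larger than the threshold in (i). For example, take $\rho=0.5$ and $\gamma=0.1$. The self-normalized test is consistent for $r>0.234$, no test is consistent for $r<0.233$, and no ordinary SCT is consistent for $r<0.602$. Thus no choice of $\alpha$ and $\beta$ repairs the loss of power. The statistic (\ref{eq:T}) escapes (iii) because it is increasing in $p_{(\ell+1)}$.

\section{Conclusion}\label{sec:conc}

For two-sided Gaussian tests with bounded variance inflation factors, dividing a slowly growing number of the smallest p-values by the next one makes the critical values computed under independence asymptotically valid for every monotone rule. In this setting $\alpha$ and $\beta$ can be chosen for power alone, and Theorem \ref{thm:indep} gives the locally optimal choice under independence.

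There are limitations. For $\theta=1$ the error bound decays only logarithmically, so it is not a useful numerical guarantee at moderate $n$, and we have not run simulations. The guarantee over all correlation matrices with $\ell>1$ requires randomization, and we do not claim local optimality for the randomized test. Finally, unlike the size theorem of \citet{LR}, our results require jointly Gaussian scores.

\begin{appendices}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Technical Lemmas}

We use the following standard facts. The hazard $h$ is increasing and $h(0)=\sqrt{2/\pi}$. For $x>0$, $x\le h(x)\le x+1/x$ and $p(x)\le e^{-x^2/2}$. If $G$ is centered normal with variance at most $v$, then
\begin{equation}\label{eq:tail}
E(|G|-a)_+\le\sqrt v\,e^{-a^2/(2v)},\qquad a\ge0.
\end{equation}
For the stable quantiles there are constants $c_Q,C_Q>0$ with
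\begin{equation}\label{eq:Q}
v^{1/\alpha}Q(v)\to c_Q\quad(v\downarrow0),\qquad Q(1-v)\ge-C_Qv^{-1/\alpha}\quad(0<v<1).
\end{equation}
Moreover, $\int_{1/2}^1Q^2<\infty$ if $\beta=1$, and $\int_0^1Q=0$ if $\alpha>1$ \citep{Nolan}.

We also use two published inequalities for a centered Gaussian vector $\bm V$.
\begin{itemize}
\item \citet{Anderson}: if $D$ is convex and symmetric about the origin, then $\Pr(\bm V+t\bm a\in D)$ is nonincreasing in $t\ge0$ for every vector $\bm a$.
\item \citet{Harge}: if $D$ is convex with $\Pr(\bm V\in D)>0$ and $g$ is a nonnegative convex function, then $E[g(\bm V-E[\bm V\mid\bm V\in D])\mid\bm V\in D]\le Eg(\bm V)$.
\end{itemize}

Let $J$ be the set of indices of the $\ell$ largest $|X_j|$, and let $R=\max_{j\notin J}|X_j|$. Let $\mathcal G$ be the $\sigma$-field generated by $J$, the signs of $(X_j)_{j\in J}$, and $(X_j)_{j\notin J}$. Define
\[
\bm\zeta=\bm\Sigma^{-1}\bm Z,\qquad\xi_j=X_j-\zeta_j,\qquad b_j=1-\frac{\sign(X_j)\,\xi_j}{h(|X_j|)}.
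\]
The first lemma uses Stein's equation for the exponential law \citep{CFR}, one coordinate at a time.

\begin{lemma}\label{lem:stein}
Let Assumption \ref{as:gauss} hold, with any $\bm\mu$. Let $B\in\mathcal G$ and $\theta>0$. For a monotone rule $\psi$, put
\[
\Delta=E[\one_B\psi(\bm q)]-\Pr(B)\,E\psi(U_1^{1/\theta},\ldots,U_\ell^{1/\theta}).
\]
Then
\[
-E\Big[\one_B\sum_{j\in J}(b_j-\theta)_+\Big]\le\theta\Delta\le E\Big[\one_B\sum_{j\in J}(\theta-b_j)_+\Big].
\]
For any symmetric Borel $\psi$ with values in $[0,1]$, we have $\theta|\Delta|\le E[\one_B\sum_{j\in J}|b_j-\theta|]$.
\end{lemma}

\begin{proof}
Condition on $\mathcal G$ and relabel $J$ as $\{1,\ldots,\ell\}$ in increasing order of index. Put $y_j=\log[p(R)/p_j]$. The vector $\bm y$ ranges over $(0,\infty)^\ell$, and $dy_j/d|X_j|=h(|X_j|)$. Its conditional density $f$ is proportional to $e^{-\sum_jy_j}$ times the likelihood ratio of $N_n(\bm\mu,\bm\Sigma)$ to $N_n(\bm0,\bm I)$. The derivative of the log likelihood ratio in $X_j$ is $\xi_j$. Hence
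\[
\partial_jf=-b_jf.
\]
The $b_j$ are integrable because $h\ge h(0)$. Also $f\to0$ as $y_j\to\infty$ with the other coordinates fixed.

Let $Y_1,\ldots,Y_\ell$ be independent exponential variables with rate $\theta$. For $0\le j\le\ell$, define
\[
F_j(y_1,\ldots,y_j)=E\psi(e^{-y_1},\ldots,e^{-y_j},e^{-Y_{j+1}},\ldots,e^{-Y_\ell}).
\]
Thus $F_\ell=\psi(\bm q)$ and $F_0=E\psi(U_1^{1/\theta},\ldots,U_\ell^{1/\theta})$. For $j\ge1$, let
\[
g_j(y_1,\ldots,y_j)=\int_{y_j}^\infty F_j(y_1,\ldots,y_{j-1},t)\,\theta e^{-\theta(t-y_j)}\,dt-F_{j-1}(y_1,\ldots,y_{j-1}).
\]
Then $|g_j|\le1$, and $g_j=0$ at $y_j=0$. If $\psi$ is monotone, $F_j$ is nondecreasing in its last argument, so $g_j\ge0$. The function $g_j$ is Lipschitz in $y_j$, and differentiation gives $F_j-F_{j-1}=g_j-\theta^{-1}\partial_jg_j$ almost everywhere. Integration by parts has no boundary terms and yields $E[\partial_jg_j\mid\mathcal G]=E[b_jg_j\mid\mathcal G]$. Summing over $j$,
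\[
E[\psi(\bm q)\mid\mathcal G]-F_0=\theta^{-1}\sum_{j\in J}E[(\theta-b_j)g_j\mid\mathcal G].
\]
Multiply by $\one_B$, take expectations, and use the bounds on $g_j$.
\end{proof}

The next lemma is the main Gaussian step. Applying Anderson's inequality after conditioning on one score goes back to \citet{Sidak}, and also underlies \citet{Wei}.

\begin{lemma}\label{lem:top}
Let Assumption \ref{as:gauss} and $\bm{H_0}$ hold. Fix $j$, a set $A$ of indices not containing $j$, $x\ne0$ and $a\ge0$. Then
\[
E\big[(\sign(x)\,\xi_j-a)_+\ \big|\ X_j=x,\ |X_i|<|x|\text{ for all }i\in A\big]\le\sqrt{\omega-1}\;e^{-a^2/(2\omega)}.
\]
\end{lemma}

\begin{proof}
By symmetry take $x>0$. Since $\operatorname{Cov}(\bm\zeta,\bm X)=\bm I$, we have $\operatorname{Cov}(\xi_j,X_i)=\sigma_{ij}-\one\{i=j\}$. Hence
\begin{equation}\label{eq:xi}
\xi_j\text{ is independent of }X_j,\qquad\operatorname{Var}(\xi_j)=(\bm\Sigma^{-1})_{jj}-1\le\omega-1.
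\end{equation}
Let $\bm\rho=(\sigma_{ij})_{i\ne j}$ and $\bm V=(X_i)_{i\ne j}-X_j\bm\rho$. Then $\bm V$ is independent of $X_j$ and has a nonsingular covariance matrix $\bm\Gamma$. The variable $\xi_j$ is a linear function of $(X_j,\bm V)$, is uncorrelated with $X_j$, and satisfies $\operatorname{Cov}(\bm V,\xi_j)=\bm\rho$. Therefore $\xi_j=\bm\rho^T\bm\Gamma^{-1}\bm V$.

Keep $x$ fixed and let $D=\{\bm v:|v_i|<x\text{ for all }i\in A\}$. Differentiating the Gaussian density and using Anderson's inequality,
\[
E[\xi_j\one\{\bm V+x\bm\rho\in D\}]=\frac{d}{dt}\Pr(\bm V+t\bm\rho\in D)\Big|_{t=x}\le0.
\]
So $m=E[\xi_j\mid\bm V\in D-x\bm\rho]$ is nonpositive. The set $D-x\bm\rho$ is convex and has positive probability. By Harg\'e's inequality,
\[
E[(\xi_j-a)_+\mid\bm V\in D-x\bm\rho]\le E[(\xi_j-m-a)_+\mid\bm V\in D-x\bm\rho]\le E(\xi_j-a)_+.
\]
The claim follows from (\ref{eq:tail}) and (\ref{eq:xi}).
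\end{proof}

\begin{lemma}\label{lem:count}
Let Assumption \ref{as:gauss} hold, with any $\bm\mu$. Among any $m$ prescribed indices, the number with $|X_i|>x$, where $x>0$, is stochastically at least $\operatorname{Binomial}(m,p(x\sqrt\omega))$.
\end{lemma}

\begin{proof}
Reveal the scores one at a time. Given the earlier ones, each is normal with variance at least $1/\omega$. Whatever its conditional mean, its absolute value exceeds $x$ with conditional probability at least $p(x\sqrt\omega)$.
\end{proof}

\section{Proofs of the Results on Size}

\begin{proof}[Proof of Theorem \ref{thm:size}]
For every index $j$, put
\[
G_j=(\theta-b_j)_+=\frac{\big(\sign(X_j)\xi_j-(1-\theta)h(|X_j|)\big)_+}{h(|X_j|)}.
\]
Lemma \ref{lem:stein}, applied to the rule $\bm v\mapsto\psi(\bm v^\theta)$, gives
\begin{equation}\label{eq:s1}
E\psi(\bm q^\theta)\le s+\theta^{-1}E\sum_{j\in J}G_j.
\end{equation}

Membership of $J$ is not a convex constraint on the other scores, so Lemma \ref{lem:top} does not apply directly. We reduce to the largest score by the random sampling device of \citet{CS}. Form a set $A$ by retaining each index with probability $1/\ell$, independently of everything else. If $A\ne\emptyset$, let $j^*$ maximize $|X_j|$ over $A$. An index of rank $i\le\ell$ equals $j^*$ with conditional probability $\ell^{-1}(1-1/\ell)^{i-1}\ge1/(e\ell)$ given $\bm X$. Therefore
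\begin{equation}\label{eq:s2}
E\sum_{j\in J}G_j\le e\ell\,E[G_{j^*}\one\{A\ne\emptyset\}].
\end{equation}
Condition on $A$, $j^*$ and $X_{j^*}$. Lemma \ref{lem:top} bounds the conditional expectation of $G_{j^*}$ by $\Psi(|X_{j^*}|)$, where
\[
\Psi(x)=\frac{\sqrt{\omega-1}}{h(x)}\exp\Big\{-\frac{(1-\theta)^2h(x)^2}{2\omega}\Big\}.
\]
This function is nonincreasing, and $\Psi(0)\le2\sqrt{\omega-1}$.

Let $N=n/\ell\ge2$ and $x_0=\sqrt{(\log N)/\omega}$. By Lemma \ref{lem:count}, the probability that no retained index has $|X_j|>x_0$ is at most
\[
\big(1-p(\sqrt{\log N})/\ell\big)^n\le\exp\{-Np(\sqrt{\log N})\}\le C_0/N
\]
for an absolute constant $C_0$. Using $h(x_0)\ge x_0$, we obtain
\[
E[G_{j^*}\one\{A\ne\emptyset\}]\le\sqrt{\frac{\omega(\omega-1)}{\log N}}\,N^{-(1-\theta)^2/(2\omega^2)}+\frac{2C_0\sqrt{\omega-1}}{N}.
\]
Since $\omega\ge1$, $(1-\theta)^2/(2\omega^2)\le1/2$ and $\log N\le N$, the second term is at most $2C_0$ times the first. Combining this with (\ref{eq:s1}) and (\ref{eq:s2}) proves the theorem.
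\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\omega\le\bar\omega$ and $u=\sqrt{2\log n}$. Theorem \ref{thm:size} gives $\Pr(q_1\le v)\le\ell v+o(1)$ for every $v>0$, so $\log p_{(\ell+1)}-\log p_{(1)}=O_p(1)$. Since $-\log p(x)\sim x^2/2$ as $x\to\infty$, it follows that $R/u\to1$ in probability.

Fix $\delta\in(0,1)$ and $0<\epsilon<\delta^2/(2\bar\omega)$. The event $B=\{R\ge(1-\epsilon)u\}$ belongs to $\mathcal G$ and has probability tending to one. By (\ref{eq:xi}) and (\ref{eq:tail}),
\begin{align*}
E\Big[\one_B\sum_{j\in J}|b_j-1|\Big]
&\le\frac{\ell\delta u+\sum_{j=1}^nE\big[(|\xi_j|-\delta u)_+\one\{|X_j|\ge(1-\epsilon)u\}\big]}{(1-\epsilon)u}\\
&\le2\ell\delta+\frac{2\sqrt{\bar\omega}\,n^{2\epsilon-\delta^2/\bar\omega}}{u}=2\ell\delta+o(1).
\end{align*}
The last assertion of Lemma \ref{lem:stein}, with $\theta=1$, bounds the total variation distance by $2\ell\delta+o(1)$. Let $\delta\downarrow0$.
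\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Let $m_j=\min_{i\ne j}p_i$. The event $\{m_j>v\}$ is a symmetric box in the other scores. By Anderson's inequality, $\Pr(m_j>v\mid p_j=w)$ is nondecreasing in $w$. Hence
\[
\Pr(p_j<sm_j)=s\int_0^1\Pr(m_j>v\mid p_j=sv)\,dv\le s\int_0^1\Pr(m_j>v\mid p_j=v)\,dv=s\Pr(p_j<m_j).
\]
The events $\{p_j<m_j\}$ are disjoint, so $\Pr(p_{(1)}<sp_{(2)})\le s$. Applying this at levels decreasing to $s$ gives the claim. Under independence the ratio is uniform.
\end{proof}

\section{Proofs of the Results on Power}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
Probabilities without a subscript refer to $N_n(\bm0,\bm I)$. Constants $C$ may depend on $\alpha$.

(i) Fix $A>0$. For $m\ge A$, split $T_m(U_1,\ldots,U_m)$ into the part $T_m^A$ from the terms with $U_i\le A/m$ and a remainder. By (\ref{eq:Q}) and $\int_{1/2}^1Q^2<\infty$, the remainder has variance at most
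\[
m^{1-2/\alpha}\int_{A/m}^1Q^2\le CA^{1-2/\alpha}.
\]
This applies to both $\bm p$ and $\bm q$. The variables $np_{(1)},np_{(2)},\ldots$ converge in law to the arrival times of a unit Poisson process, and $\ell q_i/(np_{(i)})=\ell/(np_{(\ell+1)})\to1$ in probability. Thus (\ref{eq:Q}) gives $T_n^A(\bm p)-T_\ell^A(\bm q)\to0$ in probability.

Since $A$ can be arbitrarily large, $T_n(\bm p)-T_\ell(\bm q)-d_n\to0$ in probability, where $d_n$ is a median of the difference. Both statistics have law $\bm S(\alpha,1)$. So $(d_n)$ is bounded, and this law is invariant under translation by any limit point of $(d_n)$. Hence $d_n\to0$. Because the law is continuous, the two tests agree with probability tending to one. Contiguity preserves this.

(ii) Put $z(v)=[L(v)-1]/L(1/n)$, so that $\int_0^1z=0$. The likelihood ratio of (\ref{eq:mix}) is $\Lambda=\prod_i[1+\lambda z(p_i)]$. We first show that, for each fixed $A>0$,
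\begin{equation}\label{eq:z}
z(A/n)\to A^{-1/\alpha},\quad
\limsup_n\,n\!\int_0^{A/n}\!|z|\le CA^{1-1/\alpha},\quad
\limsup_n\,n\!\int_{A/n}^1\!z^2\le CA^{1-2/\alpha}.
\end{equation}
Define $x_A>0$ by $p(x_A)=A/n$. Then $x_A\sim\sqrt{2\log n}$, $2n\phi(x_A)\sim Ax_A$, and $\mu_0(x_A-x_1)\to-\alpha^{-1}\log A$. Also $L(1/n)=n^{2/\alpha-1/\alpha^2+o(1)}$, so $n/L(1/n)^2\to0$ and the constant term in $z$ is negligible in all three assertions. The first assertion follows.

For the other two, use $L(p(x))/L(1/n)\le2e^{\mu_0(x-x_1)}$ for $x\ge0$. For large $n$ we have $\mu_0<x_A<2\mu_0$. Bounding the logarithmic derivatives of the integrands gives
\[
\int_{x_A}^\infty e^{\mu_0x}\phi(x)\,dx\le\frac{e^{\mu_0x_A}\phi(x_A)}{x_A-\mu_0},\qquad
\int_0^{x_A}e^{2\mu_0x}\phi(x)\,dx\le\frac{e^{2\mu_0x_A}\phi(x_A)}{2\mu_0-x_A},
\]
which completes the proof of (\ref{eq:z}).

The function $c_Q^{-1}n^{-1/\alpha}Q$ also integrates to zero and satisfies (\ref{eq:z}). Let $d=z-c_Q^{-1}n^{-1/\alpha}Q$. Centering its parts below and above $A/n$ separately,
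\[
E\Big|\sum_id(p_i)\Big|\le2n\int_0^{A/n}|d|+\Big(n\int_{A/n}^1d^2\Big)^{1/2}.
\]
Both functions defining $d$ are monotone, so $d(u/n)\to0$ uniformly for $u$ in compact subsets of $(0,\infty)$. Together with the second assertion of (\ref{eq:z}) near zero, this shows that the first term tends to zero. Letting $A\to\infty$ in the second term gives
\begin{equation}\label{eq:score}
E\Big|\sum_iz(p_i)-c_Q^{-1}T_n(\bm p)\Big|\to0.
\end{equation}

Now let $\lambda\le1$ and $w_i=\lambda z(p_i)\one\{p_i>\lambda^\alpha/n\}$. Write $m=Ew_1$ and $v=Ew_1^2$. By (\ref{eq:z}) with $A=\lambda^\alpha$, each of $nE|\lambda z(p_1)-w_1|$, $n|m|$ and $nv$ is at most $C\lambda^\alpha$ for large $n$. The factors of $\Lambda$ and of $\Lambda'=\prod_i(1+w_i)$ are nonnegative. Replacing one factor at a time gives
\[
E|\Lambda-\Lambda'|\le n(1+|m|)^nE|\lambda z(p_1)-w_1|\le C\lambda^\alpha.
\]
Furthermore,
\begin{align*}
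E\Big(\Lambda'-1-\sum_iw_i\Big)^2={}&(1+2m+v)^n-2(1+m)^n-2n(m+v)(1+m)^{n-1}\\
&+1+2nm+nv+n(n-1)m^2.
\end{align*}
The terms of order zero and one in $(nm,nv)$ cancel, so this is at most $C\lambda^{2\alpha}$. With (\ref{eq:score}), we conclude that
\[
\limsup_nE\big|\Lambda-1-\lambda c_Q^{-1}T_n(\bm p)\big|\le C\lambda^\alpha.
\]

Consequently the power of any test $\varphi_n$ is within $C\lambda^\alpha+o(1)$ of $E[\varphi_n(1+\lambda c_Q^{-1}T_n(\bm p))]$. Take $\lambda$ so small that $1+\lambda c_Q^{-1}t_s\ge0$. Among tests of level $s$, this expectation is then maximized by $\one\{T_n(\bm p)>t_s\}$. The maximum is $s+K\lambda$, where $K=c_Q^{-1}\int_0^sQ>0$. By (i) and the integrability of $\bm S(\alpha,1)$, the test $\one\{T_\ell(\bm q)>t_s\}$ attains the same value in the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $u=\sqrt{(\log n)/\bar\omega}$. By Lemma \ref{lem:count}, $\Pr(R\ge u)\to1$. Each $\zeta_j$ is centered normal with variance at most $\bar\omega$. The bounds on $h$ give
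\begin{equation}\label{eq:b}
b_j=\frac{h(|X_j|)-|X_j|+\sign(X_j)\zeta_j}{h(|X_j|)}\le\frac1{H^2}+\frac{|\zeta_j|}{H}\qquad\text{if }|X_j|\ge H>0.
\end{equation}

\emph{Step 1: a gap of fixed width leads to rejection.} Apply the lower bound of Lemma \ref{lem:stein} with $B=\{R\ge u\}$, $\theta=1+2\bar\omega$ and $\psi(\bm q)=\one\{\max_iq_i\le e^{-1/\ell^2}\}$. Once $u\ge1$, (\ref{eq:b}) bounds the error by $\sum_{j=1}^nE(|\zeta_j|-2\bar\omega u)_+$, which is at most $\sqrt{\bar\omega}/n$ by (\ref{eq:tail}). The reference probability is $e^{-\theta/\ell}\to1$. So, with probability tending to one, all $q_i\le1-1/(2\ell^2)$, and then $Q(q_i)\ge-C_Q(2\ell^2)^{1/\alpha}$.

If also $\max_i|X_i|\ge R+c$ and $R\ge u$, then $q_1\le e^{-cu}$. For large $n$, (\ref{eq:Q}) then gives
\[
T_\ell(\bm q)\ge\ell^{-1/\alpha}\big[\tfrac12c_Qe^{cu/\alpha}-C_Q\ell(2\ell^2)^{1/\alpha}\big]\to\infty.
\]
Hence $\Pr(T_\ell(\bm q)\le t_s,\ \max_i|X_i|\ge R+c)\to0$.

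\emph{Step 2: the retained scores are all signals.} Let $H\ge u$ be deterministic. Suppose that, for some fixed $\theta'\in(0,1)$,
\begin{equation}\label{eq:cond}
\sum_{j\in S}E\big[(|\zeta_j|-\theta'H)_+\one\{|X_j|\ge H\}\big]=O(1).
\end{equation}
Take $\theta\in(\theta',1)$ and $B=\{J\subset S,\ R\ge H\}\in\mathcal G$. Lemma \ref{lem:stein} and (\ref{eq:b}) give
\[
\Pr(T_\ell(\bm q)\le t_s,\ B)\le\Pr\big(T_\ell(U_1^{1/\theta},\ldots,U_\ell^{1/\theta})\le t_s\big)+O(1/H).
\]
Let $U_*=\min_{i\le\ell}U_i$. Since $Q$ is nonincreasing,
\[
T_\ell(U_1^{1/\theta},\ldots,U_\ell^{1/\theta})\ge T_\ell(U_1,\ldots,U_\ell)-\ell^{-1/\alpha}Q(U_*)+\ell^{-1/\alpha}Q(U_*^{1/\theta}).
\]
The variable $\ell U_*$ converges in law to a standard exponential variable. By (\ref{eq:Q}), the first two terms are $O_p(1)$ and the last diverges at rate $\ell^{(1/\theta-1)/\alpha}$. Hence $\Pr(T_\ell(\bm q)\le t_s,\ B)\to0$.

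\emph{Step 3: combining the cases.} Let $H_0$ be deterministic and $H=\max\{H_0,u\}$. Suppose that $M_1\ge c+\max\{M_0,H_0\}$ and $R\ge u$. Then either $\max_i|X_i|\ge R+c$, or $R>\max\{M_0,H_0\}$. In the second case $J\subset S$ and $R\ge H$. Therefore (\ref{eq:cond}) implies
\begin{equation}\label{eq:concl}
\Pr\big(T_\ell(\bm q)\le t_s,\ M_1\ge c+\max\{M_0,H_0\}\big)\to0.
\end{equation}

For (i), take $H_0=(1+\epsilon)\sqrt{2\bar\omega\log k}$ and $\theta'=1/(1+\epsilon)$. By (\ref{eq:tail}), the sum in (\ref{eq:cond}) is at most $\sqrt{\bar\omega}$.

For (ii), put $v=\sqrt{2\log k}$ and $H_0=\sqrt{2r\log n}+(1-\delta)v$. Choose $\theta'<1$ and $a>0$ with $\theta'(\sqrt r+\sqrt\gamma)>(1+a)\sqrt\gamma$. Then choose $0<\delta<\min\{1,a^2/(2\bar\omega)\}$ so small that $\theta'H_0\ge(1+a)v$ and $H_0>\sqrt{2\log n}$ for large $n$. In particular $H=H_0$.

For $j\in S$, the event $|X_j|\ge H$ implies $|Z_j|\ge(1-\delta)v$. As in (\ref{eq:xi}), $\zeta_j-Z_j$ is independent of $Z_j$ and has variance at most $\bar\omega$. Also
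\[
(|\zeta_j|-\theta'H)_+\le(|Z_j|-v)_++(|\zeta_j-Z_j|-av)_+.
\]
The sum in (\ref{eq:cond}) is therefore at most $1+\sqrt{\bar\omega}\,k^{2\delta-a^2/\bar\omega}=O(1)$. With probability tending to one, $M_0\le\sqrt{2\log n}<H_0$ by a union bound, and $M_1\ge H_0+1$ by assumption. Now (\ref{eq:concl}) with $c=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
For each $a$, $\Pr(M_0\le z_{n,a})\ge1-a$. The hypothesis therefore gives $\Pr(M_1>M_0)\to1$ under the means $\bm\mu$. By Lemma \ref{lem:count} applied to the null indices, $M_0\ge(1-o_p(1))\sqrt{2(\log n)/\bar\omega}$. Since $\gamma<\bar\omega^{-2}$, there is $\epsilon>0$ such that $M_0$ exceeds both $(1+\epsilon)\sqrt{2\bar\omega\log k}$ and $\max_{i\in S}|Z_i|$ with probability tending to one.

On these events, the index $i$ attaining $M_1$ has $|\mu_i+Z_i|>|Z_i|$, so $\mu_i+Z_i$ has the sign of $\mu_i$. Adding $c\sign(\mu_i)$ raises its absolute value by $c$ and leaves $M_0$ unchanged. Apply Theorem \ref{thm:power}(i).
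\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exch}]
Put $\sigma=\sqrt{1-\rho}$ and $u=\sqrt{2\log n}$. Write $X_i=\mu_i+\sqrt\rho\,V+\sigma\varepsilon_i$, where $V$ and the $\varepsilon_i$ are independent standard normal variables.

(i) The size bound is Theorem \ref{thm:size}, with $\omega\le\bar\omega=\sigma^{-2}$. In probability, $k/n^\gamma\to1$ and
\[
M_1/u\to\sqrt r+\sigma\sqrt\gamma,\qquad M_0/u\to\sigma,\qquad\sqrt{2\bar\omega\log k}\,/u\to\sqrt\gamma/\sigma.
\]
The assumptions say that $\sqrt r+\sigma\sqrt\gamma>\sigma>\sqrt\gamma/\sigma$. Theorem \ref{thm:power}(i) holds along every sequence of means, hence uniformly in them. Apply it conditionally on $\bm\mu$.

(ii) Reveal $V$, whose law is the same under both hypotheses. The variables $(X_i-\sqrt\rho\,V)/\sigma$ are independent of $V$ and follow the independent sparse mixture with proportion $n^{\gamma-1}$ and strength $r/\sigma^2$. For $\gamma\le1/4$ and $r/\sigma^2<(1-\sqrt\gamma)^2$, the total variation distance between this mixture and the null tends to zero \citep{Ingster,DJ}.

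(iii) Fix $\sigma_1\in(\sigma,1)$ and put $a=\sigma^2(\sigma^{-2}-\sigma_1^{-2})^{1/2}$. Condition on $\sqrt\rho\,V=z$ with $|z|\le a$. All estimates below are uniform in such $z$. The ratio of the density of $|z+\sigma\varepsilon_1|$ to that of $|\sigma_1\varepsilon_1|$ is proportional to
\[
\cosh(zx/\sigma^2)\exp\{-x^2(\sigma^{-2}-\sigma_1^{-2})/2\}.
\]
It is nonincreasing in $x\ge0$, because $\tanh y\le y$ for $y\ge0$. Hence $\Pr(|z+\sigma\varepsilon_1|>x)\le p(x/\sigma_1)$.

Let $y_1=\sqrt r+\sigma\sqrt\gamma<1$ and $\kappa(y)=\gamma-1+y^2-(y-\sqrt r)_+^2/\sigma^2$. The function $\kappa$ increases on $[0,\sqrt r/\rho]$ and decreases afterwards, and $\kappa(y_1)=y_1^2-1<0$. If $\sqrt r/\rho<y_1$, then $r<\rho^2\gamma/\sigma^2$, and the maximum of $\kappa$ on $[0,\infty)$ is $\gamma-1+r/\rho<\gamma/\sigma^2-1<0$. In either case there are $y_2>y_1$ and $\delta>0$ with $\kappa\le-\delta$ on $[0,y_2]$.

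Replace by zero every signal score whose absolute value exceeds $y_2u$. The expected number of replacements is at most $n^{\gamma-(y_2-\sqrt r)^2/\sigma^2+o(1)}\to0$. The modified absolute scores are conditionally independent with a common survival function $G$. We claim that $G(x)\le p(x)$ for all $x\ge0$ when $n$ is large.
\begin{itemize}
\item For $x>y_2u$, we have $G(x)\le p(x/\sigma_1)$.
\item For $1\le x\le y_2u$, we have $G(x)/p(x)\le p(x/\sigma_1)/p(x)+n^{-\delta+o(1)}$. The first term is bounded away from one.
\item For $0\le x\le1$, we have $G(x)\le p(x/\sigma_1)+n^{\gamma-1}[1-p(x/\sigma_1)]$. Here $1-p(x/\sigma_1)\le x/\sigma_1$, while $p(x)-p(x/\sigma_1)$ is at least a positive constant times $x$.
\end{itemize}
So the modified absolute scores can be coupled to lie coordinatewise below the absolute values of independent standard normal variables. By monotonicity, the conditional power is at most $s+o(1)$. The unconditional power is therefore at most $1-(1-s)\Pr(\sqrt\rho\,|V|\le a)+o(1)$.
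\end{proof}

\end{appendices}

\end{document}
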